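\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=2cm,right=2cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathcal{B}}

\begin{document}
\title{Quadratic Convergence of the Lyapunov Surrogate Method in Any Dimension and at Tangencies of Plane Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Collard and Lindstrom proved that the Lyapunov surrogate method converges quadratically for a line and an analytic graph that cross in $\R^2$, and asked for an extension to higher dimensions. We prove local quadratic convergence for any two $C^{1,1}$ hypersurfaces that meet obliquely in a Hilbert space. For manifolds of higher codimension without right principal angles, we characterise quadratic convergence and find the sharp linear rate when it fails. The projected variant of the method converges quadratically for a hypersurface and a transversal manifold of any finite codimension. We also treat tangential intersections. For two analytic plane curves that touch with different curvatures, the shadows of the iterates converge from every nearby point, and they converge quadratically from an explicit cone of starting points. An offset variant converges quadratically at tangencies of every finite order.
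\end{abstract}

\section{Introduction}
Given closed subsets $A$ and $B$ of a Hilbert space $\mathcal H$, the two-set feasibility problem asks for a point of $A\cap B$. Projection methods attack it using only nearest points in the individual sets. One of the best known is the Douglas--Rachford method (DR) \cite{LM79}, whose convex and nonconvex theory is surveyed in \cite{LS21}.

Near a transversal intersection of smooth sets, DR typically spirals towards its limit at a linear rate. For a line and a plane curve, the spiral is described by the Lyapunov functions of Benoist \cite{Ben15} and Dao and Tam \cite{DT19}. These led Lindstrom \cite{Lin22} to the Lyapunov surrogate method (LT), which estimates the centre of the spiral from three consecutive iterates and is exact for two lines. It is a relative of the circumcentered reflection method (CRM) \cite{BBS18}. Dizon, Hogan and Lindstrom \cite{DHL22} analysed CRM for a line and a curve by comparison with Newton's method, which gives a quadratic bound at simple roots and a linear bound at multiple roots. In higher dimensions, quadratic convergence at regular intersections is known for other projection schemes, including Newton-like methods \cite{Pang15,SS16} and centralised CRM \cite{BC26a}.

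For LT, the closest results are in two papers of Collard and Lindstrom. The first \cite{CL25} proves local quadratic convergence when $A$ is the horizontal axis in $\R^2$ and $B$ is the graph of an analytic function with a simple root. Its proof uses a planar characterisation of the update, and it leaves open both the higher-dimensional case and the behaviour of a projected variant (PLT). Its semidefinite experiments show LT converging quadratically on one problem and linearly on another, while PLT appears quadratic on both. The second paper \cite{CL26} treats affine subspaces of $\R^n$, where a higher-order form of LT recovers the DR limit exactly.

We address both open questions. Theorem~\ref{thm:main} allows both sets to be curved, works in any dimension, and needs only H\"older continuous derivatives. It shows that the rate is governed by the spread of the principal angles, and it accounts for the rates just described. The proof identifies LT, to first order and up to an isometry, with a minimal residual iteration. The resulting linear rate has Kantorovich's form, which also governs optimally relaxed alternating projections \cite{BBNPW16} and suitably initialised CRM \cite{BC26b} on subspaces.

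We then remove the non-tangency hypothesis in the plane (Theorems~\ref{thm:tangent} and~\ref{thm:offset}). The analogy with Newton's method would suggest a linear rate. Instead, the LT iterates can settle into an oscillation along the common normal while their projections onto $A$ converge quadratically to the solution.

\section{Preliminaries}
Throughout, $\mathcal H$ is a real Hilbert space, $\Ball_r(y)$ is the open ball with centre $y$ and radius $r$, and $M:=A\cap B$. We write $P_A,P_B$ for arbitrary selections of nearest points in $A,B$. We assume that nearest points exist near the solution under study, as they always do in finite dimensions. The reflections are $R_A:=2P_A-I$ and $R_B:=2P_B-I$.

\subsection{Douglas--Rachford Method}
DR iterates the operator
\[
T:=\tfrac12(I+R_BR_A)=I-P_A+P_BR_A.
\]
If $Ty=y$, then $P_Ay\in M$, even when $y\notin M$. The candidate solution attached to an iterate $y$ is therefore its \emph{shadow} $P_Ay$.

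\subsection{Lyapunov Surrogate Method}
Given $y$, put $d_0:=y-Ty$ and $d_1:=Ty-T^2y$. If these vectors are linearly independent, $L_Ty$ is the unique point $u$ in the affine hull of $y,Ty,T^2y$ with
\begin{equation}\label{eq:orth}
\langle u-Ty,d_0\rangle=\langle u-T^2y,d_1\rangle=0.
\end{equation}
Otherwise $L_Ty:=Ty$, as in \cite{CL25}. Writing $d_1^\perp$ for the component of $d_1$ orthogonal to $d_0$, we have
\begin{equation}\label{eq:Psi}
L_Ty=Ty+\Psi(d_0,d_1),\qquad
\Psi(d_0,d_1):=-\frac{\|d_1\|^2}{\|d_1^\perp\|^2}\,d_1^\perp,
\end{equation}
where $\Psi:=0$ on dependent pairs. LT is the iteration $y^{n+1}=L_Ty^n$, and PLT is $y^{n+1}=L_TP_Ay^n$. Both fix every point of $M$.

\section{Quadratic Convergence}
\subsection{Transversal Intersections}
Our first setting is a pair of $C^{1,\alpha}$ manifolds meeting transversally at $\bar y\in M$.
\begin{enumerate}[label=\textbf{A\arabic*}]
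\item\label{A1} Near $\bar y$, the sets $A$ and $B$ are the zero sets of maps $F$ into $\R^k$ and $G$ into $\R^l$, where $k,l\ge1$. The map $H:=(F,G)$ has an $\alpha$-H\"older derivative, with $0<\alpha\le1$, and $H'(\bar y)$ is surjective.
\end{enumerate}
For $y$ near $\bar y$, let $\Pi_A(y)$ and $\Pi_B(y)$ be the orthogonal projectors onto $\ker F'(y)$ and $\ker G'(y)$. Let $E(y)$ be the orthogonal projector onto $N(y):=(\ker H'(y))^\perp$, and set
\[
S(y):=\big(\Pi_A(y)-\Pi_B(y)\big)^2.
\]
The normal spaces $(\ker F'(y))^\perp$ and $(\ker G'(y))^\perp$ have direct sum $N(y)$, so their $\min\{k,l\}$ principal angles $\theta_i$ lie in $(0,\pi/2]$. By the standard decomposition of two subspaces \cite{Hal69}, $S(y)$ vanishes on $N(y)^\perp$, and its eigenvalues on $N(y)$ are the numbers $\sin^2\theta_i$, each taken twice, together with $1$ taken $|k-l|$ times. Let $s_-(y)>0$ and $s_+(y)\le 1$ be the least and greatest of them, and define
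\[
\rho(y):=\frac{s_+(y)-s_-(y)}{s_+(y)+s_-(y)}\in[0,1).
\]
Since $S(y)$ commutes with $\Pi_A(y)$, it preserves the $l$-dimensional space $N(y)\cap\ker F'(y)$. Define $\rho_A(y)$ by the same formula, using the extreme eigenvalues on that space. Notice that
\[
k=l=1\implies\rho\equiv0,\qquad l=1\implies\rho_A\equiv0.
\]
For one part of our theorem we exclude right angles. Section~\ref{sec:curves} shows that this condition cannot simply be omitted there.
\begin{enumerate}[label=\textbf{A\arabic*},start=2]
\item\label{A2} $s_+(\bar y)<1$; that is, $k=l$ and no $\theta_i$ equals $\pi/2$ at $\bar y$.
\end{enumerate}
We measure the error by the Gauss--Newton correction
\[
e(y):=H'(y)^*\big(H'(y)H'(y)^*\big)^{-1}H(y)\in N(y),
\]
which is continuous and vanishes exactly on $M$. It is used only in the analysis. For $v\in N(y)\setminus\{0\}$, and for $y\notin M$ in the second formula, put
\[
\mu_y(v):=\min_{t\in\R}\frac{\|v-tS(y)v\|}{\|v\|},\qquad \mu(y):=\mu_y(e(y)).
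\]
Thus $\mu_y(v)=0$ exactly when $v$ is an eigenvector of $S(y)$.

\begin{lemma}\label{lem:step}
Assume \ref{A1}. Near $\bar y$, the functions $\rho,\rho_A$ are $\alpha$-H\"older, and $\max_v\mu_y(v)=\rho(y)$. For each $\beta>0$ there are $r,C>0$ such that the following hold for $y\in\Ball_r(\bar y)\setminus M$, with $e:=e(y)$ and $e^+:=e(y^+)$.
\begin{enumerate}[label=(\roman*)]
\item Let $y^+=L_Ty$. If \ref{A2} holds or $\mu(y)\ge\beta$, then
\begin{align}
\|(y^+-e^+)-(y-e)\|&\le C\|e\|^{1+\alpha},\label{eq:drift}\\
\big|\,\|e^+\|-\mu(y)\|e\|\,\big|&\le C\|e\|^{1+\alpha}.\label{eq:size}
\end{align}
\item Let $y^+=L_Ty$. If $\mu(y)\ge\beta$, then $y^+\notin M$ and $\mu(y^+)^2\ge\mu(y)^2-C\|e\|^\alpha$.
\item Let $y^+=L_TP_Ay$. Then \eqref{eq:drift} holds and $\|e^+\|\le\rho_A(y)\|e\|+C\|e\|^{1+\alpha}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~A.
\end{proof}

\begin{theorem}\label{thm:main}
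Assume \ref{A1}.
\begin{enumerate}[label=(\roman*)]
\item If \ref{A2} holds, there are $r,C>0$ such that every LT sequence with $y^0\in\Ball_r(\bar y)$ converges to some $y^*\in M$, and for all $n$,
\begin{equation}\label{eq:rate}
\|y^{n+1}-y^*\|\le\rho(y^*)\|y^n-y^*\|+C\|y^n-y^*\|^{1+\alpha}.
\end{equation}
In particular, LT converges quadratically for two $C^{1,1}$ hypersurfaces that are neither tangent nor orthogonal at $\bar y$.
\item With or without \ref{A2}, the same convergence statement holds for PLT, with $\rho_A$ replacing $\rho$ in \eqref{eq:rate}. In particular, if $\alpha=1$ and $B$ is a hypersurface, PLT converges quadratically for every $k$.
\item With or without \ref{A2}, suppose that $\rho(\bar y)>0$. There is a finite union $\mathcal E$ of proper closed subspaces of $\mathcal H$ with the following property. For every $\varepsilon>0$ there is $r>0$ such that, if $h:=y^0-\bar y$ satisfies $0<\|h\|<r$ and $\dist(h,\mathcal E)\ge\varepsilon\|h\|$, then LT converges to some $y^*\in M$ and
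\[
\lim_{n\to\infty}\frac{\|y^{n+1}-y^*\|}{\|y^n-y^*\|}\quad\text{exists and lies in }(0,\rho(y^*)].
\]
As $y^0\to\bar y$ along a suitable ray, this limit tends to $\rho(\bar y)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $e_n:=e(y^n)$.

(i) Fix $q\in(\rho(\bar y),1)$. Shrink the ball in Lemma~\ref{lem:step} so that $\rho(y)+C\|e(y)\|^\alpha\le q$ on it. While the iterates lie in this ball, \eqref{eq:drift} and \eqref{eq:size} give
\begin{equation}\label{eq:geo}
\|e_{n+1}\|\le q\|e_n\|,\qquad\|y^{n+1}-y^n\|=O(\|e_n\|).
\end{equation}
These estimates also hold if $y^n\in M$. The total distance travelled is $O(\|e_0\|)$. Hence, for $y^0$ close enough to $\bar y$, the sequence stays in the ball of half the radius and converges. Its limit $y^*$ has $e(y^*)=0$, so $y^*\in M$. Summing \eqref{eq:drift} from $n$ onwards yields
\begin{equation}\label{eq:tail}
y^n-y^*=e_n+O(\|e_n\|^{1+\alpha}).
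\end{equation}
Since $\mu(y^n)\le\rho(y^n)\le\rho(y^*)+O(\|y^n-y^*\|^\alpha)$, estimates \eqref{eq:size} and \eqref{eq:tail} give \eqref{eq:rate}.

(ii) Repeat this argument using Lemma~\ref{lem:step}(iii) and $\rho_A$.

(iii) Let $\mathcal E$ consist of those $h$ for which $E(\bar y)h$ lies in an eigenspace of $S(\bar y)|_{N(\bar y)}$. There are at least two eigenspaces, so $\mathcal E$ has the stated form. For $h$ as in the theorem, $E(\bar y)h/\|h\|$ lies in a fixed compact subset of $N(\bar y)$ at distance at least $\varepsilon$ from all eigenspaces. Also $e_0=E(\bar y)h+O(\|h\|^{1+\alpha})$, by Lemma~\ref{lem:taylor}(ii). Therefore, uniformly for small such $h$,
\[
\mu(y^0)=\mu_{\bar y}(E(\bar y)h)+o(1)\ge2\beta
\]
for some $\beta=\beta(\varepsilon)>0$. Apply Lemma~\ref{lem:step} with this $\beta$. If $h$ is small enough, induction gives both \eqref{eq:geo} and
\begin{equation}\label{eq:mulower}
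\mu(y^n)^2\ge\mu(y^0)^2-C\sum_{j<n}\|e_j\|^\alpha
\ge\mu(y^0)^2-\frac{C\|e_0\|^\alpha}{1-q^\alpha}\ge\beta^2.
\end{equation}
Convergence and \eqref{eq:tail} follow as before. The sequence $\mu(y^n)^2+C\sum_{j<n}\|e_j\|^\alpha$ is bounded and nondecreasing, so $\mu(y^n)$ has a limit in $[\beta,\rho(y^*)]$. By \eqref{eq:size} and \eqref{eq:tail}, the error ratios have the same limit. Finally, let $h\to0$ along a maximiser of $\mu_{\bar y}$. Then $\mu(y^0)$ and $\rho(y^*)$ both tend to $\rho(\bar y)$, and \eqref{eq:mulower} gives the last claim.
\end{proof}

The theorem of \cite{CL25} is the case $F(x,z)=z$, $G(x,z)=z-f(x)$ of part (i), where $\tan\theta_1=|f'(0)|$. Parts (i) and (iii) also give a characterisation. Under \ref{A1} and \ref{A2} with $\alpha=1$, LT converges quadratically from all points near $\bar y$ if and only if the principal angles coincide at each point of $M$ near $\bar y$. In finite dimensions, when $\rho(\bar y)>0$, the starting points covered by (iii) have density one at $\bar y$.

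\subsection{Tangential Intersections}
We now take $\mathcal H=\R^2$ and write $y=(x,z)$ and $y^n=(x_n,z_n)$. After a rigid motion, every isolated tangency of two regular analytic curves has the following form.
\begin{enumerate}[label=\textbf{A\arabic*},start=3]
\item\label{A3} Near $0$, the sets $A,B$ are the graphs of real-analytic functions $f_A,f_B$, with $f_A(0)=f_A'(0)=0$ and $(f_B-f_A)(t)=at^m+O(t^{m+1})$, where $a\ne0$ and $m\ge2$.
\end{enumerate}
We have $m=2$ exactly when the signed curvatures at $0$ differ.

\begin{lemma}\label{lem:normal}
Assume \ref{A3}, and let $y=(x,z)$ be near $0$. Then $\|P_Ay\|=|x|(1+O(\|y\|))$. If $x=0$, then $L_Ty=y$. If $x\ne0$, then $L_Ty=(X,Z)$, where
\begin{equation}\label{eq:normal}
X=\frac{(m-1)x^3}{m(x^2+mz^2)}+O(x^2),\qquad
Z=-\frac{m(m-1)z^3}{x^2+mz^2}+O(\|y\|^2).
\end{equation}
If $x\neq0$ and $m=2$, then also $Z=-z+O(|x|)$. All constants are independent of $y$.
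\end{lemma}
\begin{proof}
See Appendix~B.
\end{proof}

\begin{theorem}\label{thm:tangent}
Assume \ref{A3} with $m=2$. There are $r,C>0$ such that the shadows $p^n:=P_Ay^n$ of every LT sequence with $y^0\in\Ball_r(0)$ satisfy $\|p^{n+1}\|\le\frac23\|p^n\|$. Unless $p^n=0$ for some $n$, exactly one of the following occurs.
\begin{enumerate}[label=(\alph*)]
\item For all large $n$, $\|p^{n+1}\|\le C\|p^n\|^2$. Moreover, $y^{2n}\to(0,z^*)$ and $y^{2n+1}\to(0,-z^*)$ for some $z^*\ne0$.
\item $y^n\to0$, and $\|p^{n+1}\|/\|p^n\|$ tends to $1/2$ or to $1/3$.
\end{enumerate}
For each $\lambda\in(0,1)$ there is $r_\lambda>0$ such that the following hold when $y^0\in\Ball_{r_\lambda}(0)$ and $x_0\ne0$. If $|x_0|\le2\lambda|z_0|$, then the shadows reach $0$ or (a) occurs. If $2|z_0|\le\lambda|x_0|$, then (b) occurs with limit $1/2$.
\end{theorem}

\begin{proof}
The sequence is stationary once $x_n=0$. Until then, and while $y^n$ is small, Lemma~\ref{lem:normal} gives
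\begin{equation}\label{eq:flip}
|x_{n+1}|\le\tfrac35|x_n|,\qquad|z_{n+1}+z_n|=O(|x_n|).
\end{equation}
By induction, $\sup_n\|y^n\|=O(\|y^0\|)$ for small $y^0$, and the factor $2/3$ follows. If no $x_n$ vanishes, \eqref{eq:flip} shows that $(-1)^nz_n$ has a limit $z^*$. When $z^*\ne0$, the first term of $X$ in \eqref{eq:normal} is $o(x_n^2)$, which proves (a).

Next we treat the two cones. Put $t_n:=|x_n|/(2|z_n|)$. If $0<t_n\le1$, then $\|y^n\|=O(|z_n|)$, and \eqref{eq:normal} gives
\[
\frac{|z_{n+1}|}{|z_n|}=\frac{1+O(\|y^n\|)}{1+2t_n^2}\ge\frac14,\qquad
t_{n+1}=t_n\big(t_n^2+O(\|y^n\|)\big).
\]
Suppose that $t_0\le\lambda$, that $y^0$ is sufficiently small, and that no $x_n$ vanishes. Then $t_{n+1}\le\lambda t_n$ for all $n$. By \eqref{eq:flip}, the ratios $|z_{n+1}|/|z_n|$ are $1+O(t_n)$. They are at least $1/4$, so their infinite product is positive and $z^*\ne0$.

Now put $\tau_n:=2|z_n|/|x_n|$. If $\tau_n\le2$, then $\|y^n\|=O(|x_n|)$, and \eqref{eq:normal} gives
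\begin{equation}\label{eq:tau}
\frac{x_{n+1}}{x_n}=\frac1{2+\tau_n^2}+O(|x_n|),\qquad\tau_{n+1}=\tau_n^3+O(|x_n|).
\end{equation}
If $\tau_0\le\lambda$ and $y^0$ is sufficiently small, it follows that $x_n\ne0$ and $\tau_n\le\lambda$ for all $n$. Since $\limsup\tau_n\le(\limsup\tau_n)^3$, we get $\tau_n\to0$. This gives (b) with limit $1/2$.

Finally, consider any nonterminating sequence with $z^*=0$. Then $y^n\to0$, so for each $\lambda$ the two cone statements apply to all sufficiently late tails. The first forces $\limsup\tau_n\le1$. The second shows that $\liminf\tau_n<1$ implies $\tau_n\to0$. Thus $\tau_n$ tends to $0$ or to $1$, and \eqref{eq:tau} proves (b).
\end{proof}

For $m\ge3$, formula \eqref{eq:normal} multiplies $|z|$ by about $m-1>1$ near the common normal, so the preceding argument does not keep the iterates near $0$. Resetting the distance from $A$ at each step removes both this difficulty and the restriction to a cone.

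\begin{theorem}\label{thm:offset}
Assume \ref{A3} with any $m\ge2$, and let $\nu(p)$ be either unit normal to $A$ at $p$. There are $r,C>0$ such that, for $0<\delta<r$ and $p^0\in A\cap\Ball_r(0)$, the iteration
\[
p^{n+1}:=P_AL_T\big(p^n+\delta\nu(p^n)\big)
\]
converges quadratically to $0$, with
\[
\|p^{n+1}\|\le\min\Big\{\big(1-\tfrac1{2m}\big)\|p^n\|,\ C\|p^n\|^2+C\delta^{-2}\|p^n\|^3\Big\}.
\]
For $\delta=0$, which gives the shadows of PLT, and $p^0\ne0$, the ratio $\|p^{n+1}\|/\|p^n\|$ tends to $1-1/m$.
\end{theorem}

\begin{proof}
Let $y=(x,z):=p^n+\delta\nu(p^n)$. For small $r$ we have $P_Ay=p^n$ (see the start of Appendix~B), so $\|y\|\ge\dist(y,A)=\delta$. If $x=0$, then $p^{n+1}=p^n=0$. Otherwise \eqref{eq:normal} gives $\|L_Ty\|=O(\|y\|)$ and
\[
|X|\le\big(1-\tfrac1m+O(|x|)\big)|x|,\qquad|X|\le\delta^{-2}|x|^3+O(x^2).
\]
Since $\|p^n\|=|x|(1+O(\|y\|))$ and $\|p^{n+1}\|=|X|(1+O(\|y\|))$, both bounds follow, and $p^{n+1}\in\Ball_r(0)$. If $\delta=0$, then $z=O(x^2)$, so $X=(1-1/m)x+O(x^2)$.
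\end{proof}

\section{Examples}
\subsection{Plane Curves}\label{sec:curves}
For a circle and a secant line that misses its centre, LT is quadratic by Theorem~\ref{thm:main}(i). PLT is quadratic for every secant line. For a tangent line, Theorems~\ref{thm:tangent} and~\ref{thm:offset} apply with $m=2$. These statements hold for either order of the reflections.

To see the role of \ref{A2}, take the orthogonal parabolas $A=\{z=x^2/2\}$ and $B=\{x=z^2/2\}$. Up to $O(\|y\|^3)$,
\[
P_Ay=(x+xz,\tfrac12x^2),\quad P_By=(\tfrac12z^2,z+xz),\quad
Ty=(\tfrac12z^2-xz,\tfrac12x^2-xz).
\]
The last quadratic map vanishes only at $0$. Hence $d_0$ and $d_1$ are nonzero and continuous on each small circle about $0$. On such a circle,
\[
\det(d_0,d_1)=\tfrac12(x-z)(x^2-xz+z^2)+O(\|y\|^4)
\]
changes sign, so $\|d_1^\perp\|$ takes arbitrarily small positive values. By \eqref{eq:Psi}, $L_T$ is unbounded on every neighbourhood of the solution.

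\subsection{Semidefinite Feasibility}
We revisit the three settings of \cite[Section~4.2]{CL25}. Let $\mathcal H$ be the space of symmetric $d\times d$ matrices, $d\ge2$, and let $K$ be the positive semidefinite cone. The affine constraint is reflected first, so it is our set $A$. We work near a feasible matrix $\bar Y$ whose kernel is spanned by a unit vector $v$. There $\partial K$ is the zero set of the analytic function $\lambda_{\min}$, whose gradient at $\bar Y$ is $vv^\top$.

\textbf{Setting 3}: $A=\{Y:Y_{11}=1\}$ and $B=\partial K$. Here $k=l=1$ and $\cos\theta_1=v_1^2$. Since $v^\top\bar Yv=0$ and $\bar Y_{11}=1$, we have $v_1^2<1$, so \ref{A1} holds. Thus PLT is locally quadratic, and so is LT if $v_1\ne0$.

\textbf{Setting 2}: $A=\{Y:Y_{ii}=1\text{ for all }i\}$ and $B=\partial K$. Now $k=d$ and $l=1$. As $v$ cannot be a signed coordinate vector, $c:=\cos^2\theta_1=\sum_iv_i^4$ lies in $(0,1)$. Hence \ref{A1} holds, $s_-=1-c$ and $s_+=1$. PLT is locally quadratic. In contrast, LT is exactly linear from a set of density one at $\bar Y$, with rates approaching $c/(2-c)$ along a suitable ray.

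\textbf{Setting 1}: $A$ is as in Setting~2 and $B=K$. Let $y\in A\setminus K$, $b:=P_Ky$ and $w:=b-P_Ab$. Then $\langle R_Ab-b,y-b\rangle=2\|w\|^2$, so by convexity either $R_Ab=b$ or $R_Ab\notin K$. Both projections onto $K$ used by $L_Ty$ are therefore projections onto $\partial K$. Thus PLT follows the sequence of Setting~2 unless a shadow becomes feasible, and it converges locally either quadratically or finitely.

Each of these rates agrees with the corresponding experiment in \cite{CL25}.

\section{Conclusion}
Quadratic convergence of the Lyapunov surrogate method does not depend on the plane, on analyticity, or on one set being flat. At transversal intersections without right angles, it is equivalent to equality of the principal angles along the solution set. Projection onto $A$ secures it whenever $B$ is a hypersurface transversal to $A$. At planar tangencies the effect is reversed: projection gives a linear rate, while staying away from $A$ gives a quadratic one. All these results are local. Global convergence, tangencies in higher dimensions, and the finite termination observed in \cite{CL25} are not addressed here.

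\appendix
\section*{Appendix A: Linearisation of $L_T$ and Supporting Lemmas for Theorem~\ref{thm:main}}
Assume \ref{A1}. All points lie near $\bar y$, and all $O$-constants are uniform there. The formula $\Pi_A=I-F'^*(F'F'^*)^{-1}F'$ and its analogues show that $\Pi_A,\Pi_B,E,S$ are $\alpha$-H\"older. The positive semidefinite operators $S$ and $\Pi_AS$ have constant ranks $k+l$ and $l$. By Weyl's inequality their nonzero eigenvalues are $\alpha$-H\"older, and hence so are $\rho$ and $\rho_A$.

Fix $y$ and suppress it from the notation. Put
\[
Q:=(2\Pi_B-I)(2\Pi_A-I),\qquad J:=\tfrac12(I+Q).
\]
The ranges of $I-\Pi_A$ and $I-\Pi_B$ lie in $N$, so all these operators preserve $N$. The operator $Q$ is orthogonal and $S=\frac14(2I-Q-Q^*)$. Consequently $S$ commutes with $Q$, and for all $w$,
\begin{equation}\label{eq:ids}
J^*J=I-S,\quad(I-J)^*(I-J)=S,\quad(I-J)^2=-QS,\quad\langle Jw,(I-J)w\rangle=0.
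\end{equation}
For $v\in N\setminus\{0\}$ define
\[
\Lambda v:=Q(v-t_vSv),\qquad t_v:=\langle v,Sv\rangle/\|Sv\|^2,
\]
so that $\|\Lambda v\|=\mu_y(v)\|v\|$. The next lemma identifies $\Lambda$ with the LT update for $J$. The nearest-point property in its proof is that of \cite[Lemma~15]{CL26}. Part (iii) is Kantorovich's bound, and the monotonicity in (iv) is familiar from restarted minimal residual methods \cite{VL10}.

\begin{lemma}\label{lem:linear}
Let $v\in N\setminus\{0\}$, $\delta_0:=v-Jv$ and $\delta_1:=Jv-J^2v$. Then:
\begin{enumerate}[label=(\roman*)]
\item $\|\delta_0\|\ge\sqrt{s_-}\|v\|$, $\|\delta_1\|\ge\sqrt{s_-}\|Jv\|$ and $\|\delta_1^\perp\|\ge\sqrt{s_-}\|\delta_1\|$;
\item $Jv+\Psi(\delta_0,\delta_1)=\Lambda v$ and $\|\Lambda v\|\le\|Jv\|$;
\item $\mu_y(v)\le\rho(y)$, with equality for some $v$;
\item if $\Lambda v\ne0$, then $\mu_y(\Lambda v)\ge\mu_y(v)$.
\end{enumerate}
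\end{lemma}

\begin{proof}
(i) The first two bounds follow from the second identity in \eqref{eq:ids}. Since $\delta_1=J\delta_0$ is orthogonal to $\delta_0-\delta_1$, we have $\|\delta_1^\perp\|=\|\delta_1\|\,\|(I-J)\delta_0\|/\|\delta_0\|$, which gives the third.

(ii) By \eqref{eq:ids}, $\Lambda v=(2J-I)v+t_v(I-J)^2v$ lies in the affine hull of $v,Jv,J^2v$. It is orthogonal to $\delta_0-\delta_1=-QSv$ by the choice of $t_v$. Also $\delta_1=\frac14(I-Q^2)v$, so
\[
\langle\Lambda v,\delta_1\rangle=\tfrac14\langle v,(I-t_vS)(Q^*-Q)v\rangle=0,
\]
because the operator on the right is skew-adjoint. Thus $\Lambda v$ is the point of least norm in the hull, and $\|\Lambda v\|\le\|Jv\|$. If $Jv=0$, both sides of the claimed equality vanish. Otherwise $\delta_0,\delta_1$ are independent by (i). Since $Jv\perp\delta_0$ and $J^2v\perp\delta_1$, the point $\Lambda v$ satisfies \eqref{eq:orth} for $J$.

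(iii) Taking $t=2/(s_-+s_+)$ gives the bound. Let $v_\pm$ be unit eigenvectors for $s_\pm$, chosen to be orthogonal. For $v=\sqrt{s_+}\,v_-+\sqrt{s_-}\,v_+$, this $t$ equals $t_v$ and equality holds.

(iv) Put $w:=v-t_vSv$, so that $w\perp Sv$. For every $t$ we have $\langle w-tSw,v\rangle=\langle w,v\rangle=\|w\|^2$. Cauchy--Schwarz gives $\mu_y(w)\ge\|w\|/\|v\|=\mu_y(v)$. Finally, $\mu_y(Qw)=\mu_y(w)$.
\end{proof}

Part (i) of the next lemma is a H\"older form of the usual linearisation of a projection onto a manifold \cite{LM08}.

\begin{lemma}\label{lem:taylor}
The following hold near $\bar y$.
\begin{enumerate}[label=(\roman*)]
\item For $p\in A$, $P_Av=p+\Pi_A(p)(v-p)+O(\|v-p\|^{1+\alpha})$, and likewise for $B$.
\item For $p\in M$, $e(v)=E(p)(v-p)+O(\|v-p\|^{1+\alpha})$.
\item For each $y$ there is $p\in M$ with $y-e(y)=p+O(\|e(y)\|^{1+\alpha})$.
\end{enumerate}
\end{lemma}

\begin{proof}
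(i) Let $b:=P_Av$. Then $\|v-b\|\le\|v-p\|$ and $\|b-p\|\le2\|v-p\|$. The multiplier rule gives $\Pi_A(b)(v-b)=0$, so
\[
b-p-\Pi_A(p)(v-p)=(I-\Pi_A(p))(b-p)+(\Pi_A(b)-\Pi_A(p))(v-b).
\]
As $F(b)=F(p)=0$, we have $F'(p)(b-p)=O(\|b-p\|^{1+\alpha})$, which bounds the first term. H\"older continuity bounds the second.

(ii) Substitute $H(v)=H'(v)(v-p)+O(\|v-p\|^{1+\alpha})$ in the definition of $e$, and replace $E(v)$ by $E(p)$.

(iii) Since $H'(y)e(y)=H(y)$, both $H$ and $e$ are $O(\|e(y)\|^{1+\alpha})$ at $y-e(y)$. Iterating $y\mapsto y-e(y)$ therefore converges to a point $p\in M$, and the steps after the first have total length $O(\|e(y)\|^{1+\alpha})$.
\end{proof}

\begin{lemma}\label{lem:lip}
For each $c>0$, the map $\Psi$ is Lipschitz on
\[
\mathcal K_c:=\{(d_0,d_1):\|d_0\|\ge c,\ \|d_1\|\le1/c,\ \|d_1^\perp\|\ge c\|d_1\|\}.
\]
\end{lemma}

\begin{proof}
Write $\hat d:=d/\|d\|$. For $d_1\ne0$ we have $\Psi=\|d_1\|\psi(\hat d_0,\hat d_1)$, where
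\[
\psi(u,w):=-\frac{w-\langle u,w\rangle u}{1-\langle u,w\rangle^2}.
\]
On the relevant pairs of unit vectors the denominator is at least $c^2$, so $\psi$ is bounded and Lipschitz. Now apply $\|d\|\,\|\hat d-\hat d'\|\le2\|d-d'\|$ to each argument. Pairs with $d_1=0$ are covered by $\|\Psi\|\le\|d_1\|/c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The assertions about $\rho$ and $\rho_A$ were proved above. Put $R:=\|e\|$, and let $\approx$ denote equality up to $O(R^{1+\alpha})$. Choose $p$ by Lemma~\ref{lem:taylor}(iii), so that $y\approx p+e$. The operators at $p$ and at $y$ differ by $O(R^\alpha)$. Hence Lemma~\ref{lem:taylor}(i) gives
\[
Ty\approx p+Je,\qquad T^2y\approx p+J^2e,\qquad(d_0,d_1)\approx(\delta_0,\delta_1),
\]
where $\delta_0,\delta_1$ are formed from $v=e$. We claim that
\begin{equation}\label{eq:key}
L_Ty\approx p+\Lambda e
\end{equation}
if \ref{A2} holds, if $\mu(y)\ge\beta$, or if $y\in A$. The map $\Psi$ is positively homogeneous. By Lemmas~\ref{lem:linear}(ii) and~\ref{lem:lip}, it therefore suffices to place $(\delta_0,\delta_1)/R$ and $(d_0,d_1)/R$ in a fixed $\mathcal K_c$. Lemma~\ref{lem:linear}(i) does this for the first pair. For the second, only the condition $\|d_1^\perp\|\ge c\|d_1\|$ needs checking.

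Under \ref{A2}, $\|Je\|\ge\sqrt{1-s_+(y)}\,R$ by \eqref{eq:ids}. If $\mu(y)\ge\beta$, then $\|Je\|\ge\beta R$ by Lemma~\ref{lem:linear}(ii). In both cases $\|\delta_0\|/R$ and $\|\delta_1\|/R$ are bounded below, so the angle bound in Lemma~\ref{lem:linear}(i) passes to $(d_0,d_1)$ with a smaller constant.

Suppose instead that $y\in A$. Then $b:=Ty=P_By$, and $d_0$ is normal to $B$ at $b$. The vector $w:=b-P_Ab$ is normal to $A$ at $P_Ab$. The two normal spaces at $\bar y$ are finite-dimensional and meet only in $0$. By continuity, $|\langle d_0,w\rangle|\le\gamma\|d_0\|\|w\|$ for a fixed $\gamma<1$. Applying Lemma~\ref{lem:taylor}(i) at $b\in B$ gives
\[
d_1=P_Ab-P_B(b-2w)=(2\Pi_B(b)-I)w+O(\|w\|^{1+\alpha}).
\]
The reflection $2\Pi_B(b)-I$ is an isometry that sends $d_0$ to $-d_0$. Thus, for small $r$, $|\langle d_0,d_1\rangle|\le\frac{1+\gamma}2\|d_0\|\|d_1\|$. This includes the case $w=0$, when $d_1=0$, and completes the proof of \eqref{eq:key}.

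(i) Since $\Lambda e\in N(y)$, \eqref{eq:key} and Lemma~\ref{lem:taylor}(ii) give
\begin{equation}\label{eq:key2}
e(L_Ty)\approx\Lambda e,\qquad L_Ty-e(L_Ty)\approx p\approx y-e.
\end{equation}
These imply \eqref{eq:drift} and \eqref{eq:size}.

(ii) Here $\|\Lambda e\|\ge\beta R$. By \eqref{eq:key2}, $e^+\ne0$, and the unit vectors along $e^+$ and $\Lambda e$ differ by $O(R^\alpha)$. So do $S(y^+)$ and $S(y)$. For unit $v\in N$ we have $\mu_y(v)^2=1-\langle v,Sv\rangle^2/\|Sv\|^2$, with $\|Sv\|\ge s_-$. Therefore $\mu(y^+)^2=\mu_y(\Lambda e)^2+O(R^\alpha)$, and Lemma~\ref{lem:linear}(iv) applies.

(iii) Let $y':=P_Ay$. Since $\Pi_Ae\in N(y)$, Lemma~\ref{lem:taylor} gives $y'\approx p+\Pi_Ae$ and $e(y')\approx\Pi_Ae$. Hence $y'-e(y')\approx y-e$. If $y'\in M$, then $y^+=y'$ and we are done. Otherwise apply \eqref{eq:key2} at $y'\in A$, noting that $\|e(y')\|=O(R)$. This gives \eqref{eq:drift} and, for bounded $t$,
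\[
\|e^+\|\le\|(I-tS(y'))e(y')\|+O(R^{1+\alpha})=\|(I-tS(y))\Pi_Ae\|+O(R^{1+\alpha}).
\]
Take $1/t$ to be the mean of the extreme eigenvalues of $S(y)$ on $N(y)\cap\ker F'(y)$. The last norm is then at most $\rho_A(y)R$.
\end{proof}

\section*{Appendix B: The $L_T$ Operator at a Tangency}
Assume \ref{A3}. The symbol $O_j$ denotes a real-analytic function of $y=(x,z)$ whose Taylor series at $0$ has no terms of degree below $j$. The point $y$ lies on the normal to $A$ at $(t,f_A(t))$ exactly when
\[
\Phi_A(t,y):=t-x+(f_A(t)-z)f_A'(t)=0.
\]
By the implicit function theorem, for small $y$ this equation has a unique small root $t_A(y)$, which is analytic. Since $\|P_Ay\|\le2\|y\|$, we obtain $P_Ay=(t_A,f_A(t_A))$. In particular, near $0$, all points on the normal at $p\in A$ project to $p$, so $P_AR_A=P_A$. As $t_A(0,z)=0$ and $\partial_xt_A(0)=1$, we have $t_A=x(1+O_1)$. The same statements hold for $B$.

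\begin{lemma}\label{lem:factor}
There are analytic functions $\kappa=ax^{m-1}(1+O_1)$ and $\xi=mz+O_2$ such that
\[
y-Ty=\kappa(y)\,\big(\xi(y),-x\big).
\]
\end{lemma}

\begin{proof}
Let $f:=f_B-f_A$. Then
\[
\Phi_B(t,y)-\Phi_A(t,y)=\tfrac12\big((f_A+f_B)f\big)'(t)-zf'(t),
\]
and the first term on the right is divisible by $t^{m+1}$. Hence $\Phi_B(t_A,y)=x^{m-1}(-maz+O_2)$. On the other hand, $\Phi_B(t_B,y)=0$ and $\partial_t\Phi_B(0,0)=1$, so $\Phi_B(t_A,y)=(t_A-t_B)(1+O_1)$. Thus
\[
t_A-t_B=x^{m-1}(-maz+O_2).
\]
The mean of $f_A'$ between $t_B$ and $t_A$ is analytic in $y$ and vanishes when $x=0$. It follows that
\[
f_A(t_A)-f_B(t_B)=(t_A-t_B)\,xO_0-f(t_B)=-ax^m(1+O_1).
\]
These are the two coordinates of $(P_A-P_B)y$. Now $y-Ty=(P_A-P_B)(R_Ay)$, and $R_Ay=(x(1+O_1),-z+O_2)$. Substitution gives
\[
y-Ty=\big(x^{m-1}(maz+O_2),\,-ax^m(1+O_1)\big),
\]
which has the stated form.
\end{proof}

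\begin{proof}[Proof of Lemma~\ref{lem:normal}]
The formula for $\|P_Ay\|$ follows from $t_A=x(1+O_1)$. If $x=0$, then $Ty=y$ by Lemma~\ref{lem:factor}, so $L_Ty=y$.

Let $x\ne0$. A tilde will denote evaluation at $Ty$. Thus $\tilde x=x-\kappa\xi=x(1+O_1)$ and $\tilde z=z+\kappa x=z+O_2$, and both $\kappa$ and $\tilde\kappa$ are nonzero. Define the analytic function
\[
\zeta:=\tilde z-\xi\tilde x/x=(1-m)z+O_2.
\]
After cancelling $\kappa$ and $\tilde\kappa$, conditions \eqref{eq:orth} for $u=(X,Z)$ become
\begin{equation}\label{eq:lines}
\xi X=x(Z-\zeta),\qquad\tilde\xi X=\tilde x(Z-\tilde\zeta).
\end{equation}
For any analytic $\phi$, integrating $\nabla\phi$ along the segment from $y$ to $Ty$ gives
\[
\tilde\phi-\phi=-\kappa\big(\langle\nabla\phi(0),(mz,-x)\rangle+O_2\big).
\]
In particular,
\[
\tilde x-x=-\kappa(mz+O_2),\quad\tilde\xi-\xi=\kappa(mx+O_2),\quad\tilde\zeta-\zeta=-\kappa((m-1)x+O_2).
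\]
Consequently
\[
\tilde x\xi-x\tilde\xi=(\tilde x-x)\xi-x(\tilde\xi-\xi)=-\kappa\big(m(x^2+mz^2)+O_3\big),
\]
which is nonzero for small $y$. Thus $d_0,d_1$ are independent, and $L_Ty$ is the solution of \eqref{eq:lines}:
\[
X=\frac{x\tilde x(\tilde\zeta-\zeta)}{\tilde x\xi-x\tilde\xi}
=x^2\,\frac{(m-1)x+O_2}{m(x^2+mz^2)+O_3}
=\frac{(m-1)x^3}{m(x^2+mz^2)}+O(x^2),
\]
\[
Z=\zeta+\frac{\xi X}x=(1-m)z+\frac{(m-1)x^2z}{x^2+mz^2}+O(\|y\|^2).
\]
This proves \eqref{eq:normal}.

Finally, let $m=2$. We have $\xi X/x=O(\|y\|)\cdot O(x^2/\|y\|^2+|x|)=O(|x|)$, so it remains to prove that $\zeta=-z+O(|x|)$. Put $p=(p_1,p_2):=P_Ay$ and $b=(b_1,b_2):=P_BR_Ay$. Then $d_0=p-b$ and $Ty=y-p+b$, and expanding gives
\[
\langle Ty,d_0\rangle=\langle y-p,p\rangle+\langle R_Ay-b,b\rangle.
\]
Since $y-p=(z-p_2)(-f_A'(p_1),1)$ and $tf_A'(t)=2f_A(t)+O(|t|^3)$, the first term is $-zp_2+O(|x|^3)$. The second coordinate of $R_Ay$ is $-z+O(x^2)$, and $b_1=O(|x|)$, so the same calculation makes the second term $zb_2+O(|x|^3)$. Using $p_2-b_2=-\kappa x$ and the definition of $\zeta$, we obtain
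\[
-\kappa x\zeta=\langle Ty,d_0\rangle=\kappa xz+O(|x|^3).
\]
Division by $\kappa x=ax^2(1+O_1)$ completes the proof.
\end{proof}

\end{document}
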